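# ESTIMATION OF THE DEVIATION OF A CURVE FROM CONVEXITY BY SEQUENTIAL DESIGNS

Claude

*Autonomous unpublished manuscript*

A regression curve on $\mathbb R^q$ is observed without error at points chosen one after the other. We bound from below the number of observations needed to estimate its distance from a prescribed shape, the distance being taken under the standard normal distribution. For smooth curves with bound 1 and Lipschitz constant 1, the $L^2$-distance from the convex functions cannot be estimated to within $q^{-101}/3$ from fewer than $2^{q/6}$ observations. For indicator functions, the distance from the convex sets cannot be estimated to within a certain absolute constant from fewer than $2^{cq^{1/4}}$ observations. Both bounds hold for all large $q$ and every randomized sequential design. The second was known only for designs fixed in advance.

Schlee (1979, section 6.1) considers an experimenter who is free to choose the design. He estimates second derivatives at random points and obtains the area of the set where the estimated curvature is positive. He suggests that in higher dimensions the convexity of a regression be examined in a similar way. This raises the question whether a free choice of the design allows one to measure, at a moderate cost in the dimension, how far a curve is from being convex.

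In one dimension, tests of convexity and estimators of the distance from convexity are studied by Juditsky and Nemirovski (2002) and Baraud, Huet and Laurent (2005). In high dimensions the known estimators of the distance first estimate the whole curve. For Lipschitz curves and accuracy $\varepsilon$, Ferreira Pinto, Marcussen, Mossel and Nadimpalli (2025) need $q^{O(1/\varepsilon^2)}$ observations. For sets and fixed accuracy, the methods of Klivans, O'Donnell and Servedio (2008) and Chen, Freilich, Servedio and Sun (2017) need $\exp(\sqrt q\,(\log q)^{O(1)})$ observations.

Chen, De, Nadimpalli, Servedio and Waingarten (2024) prove the lower bound $2^{cq^{1/4}}$ for sets when all points are chosen in advance. For sequential designs their result gives only the order $q^{1/4}$, since a sequential design with $n$ binary answers can be imitated by a fixed one with $2^n$ points. We know of no earlier superpolynomial lower bound for sequential designs in either problem.

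Our aim is to prove such bounds (theorems 1 and 2). They do not rest on hiding directions from the experimenter. The geometry of our curves is known to him, and it is arranged so that the best convex approximation solves a large system of equations. In section 3 the system is the Gaussian "forrelation" problem of Aaronson and Ambainis (2018). In sections 4 and 5 it is a random linear system, as used by Bogdanov, Obata and Trevisan (2002), built on a code of Tanner (1981). The intersection of many randomly rotated sets in section 5 follows Nazarov (2003).

**1. Description of the problems.** By $\gamma$ we denote the standard normal distribution on the space at hand and by $\varphi$ its density. A *procedure* with $n$ observations chooses points $X_1,\dots,X_n\in\mathbb R^q$ and sees $Y_i=g(X_i)$. Each $X_i$ may depend on the earlier observations and on a random experiment. Lower bounds for this model remain valid when errors of known distribution are added.

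A function $u$ is *unimodal* if all sets $\{u>\tau\}$ are convex. Let

$$\Delta_2(g)=\inf_{u\text{ convex}}\|g-u\|_{L^2(\gamma)},\qquad \Delta_1(g)=\inf_{u\text{ unimodal}}\|g-u\|_{L^1(\gamma)}.$$

For a Borel set $S$ we have $\|1_S-u\|_1\ge\int_0^1\gamma(S\,\triangle\,\{u>\tau\})\,d\tau$. Hence

$$\Delta_1(1_S)=\inf_{K\text{ convex}}\gamma(S\,\triangle\,K).\tag{1.1}$$

A procedure *separates* two classes of curves if, for each of their members, it names the right class with probability at least $2/3$. To exclude this we construct two random curves which lie in the respective classes with probability tending to 1. We then show that, uniformly over non-randomized procedures, the two laws of the observations approach each other in total variation. Randomized procedures are covered by conditioning.

A function $\psi$ with values in $(-\infty,\infty]$ is *$\Lambda$-semiconvex* on a convex set if $\psi(s)+\Lambda|s|^2/2$ is convex there. The letters $c,C$ denote positive absolute constants which may change from line to line, and $m$ is a large integer.

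**2. Some basic lemmas.** We use three known results.

(i) Marginals of log-concave functions are log-concave (Prékopa [12]).

(ii) If a probability density is $e^{-\lambda|s|^2/2}$ times a log-concave function, then $\operatorname{Var}f\le\lambda^{-1}E|\nabla f|^2$ (Brascamp and Lieb [4]).

(iii) There is a 16-regular graph with $N\le e^{Cm}$ vertices and no cycle of length at most $2m$ (Erdős and Sachs [7]).

**Lemma 1.** *Let the coordinates of a centred normal vector have variance 1 and covariances of modulus at most $2^{-m/2}$. If a non-randomized rule reads $n\le2^{m/5}$ different coordinates sequentially, then the total variation distance between the law of the values read and $\gamma$ tends to 0 as $m\to\infty$, uniformly in the rule.*

*Proof.* Let $\Sigma(\zeta)$ be the covariance matrix of the coordinates selected when the answers are $\zeta\in\mathbb R^n$. Multiplying the conditional densities, we see that the density of the answers at $\zeta$ is the $N(0,\Sigma(\zeta))$-density at $\zeta$. Since $\|\Sigma(\zeta)-I\|\le n2^{-m/2}$, the logarithm of its ratio to $\varphi$ is $O(n2^{-m/2}(n+|\zeta|^2))$. This tends to 0 in $\gamma$-probability. ∎

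Take the graph of (iii) and number the edges at each vertex. Identify the 16 numbers with $\mathbb F_2^4$, and let $\Xi\subset\{\pm1\}^{16}$ be the group of the 32 vectors $(-1)^A$ with $A$ affine. A *system* assigns a coset $\Xi_v$ of $\Xi$ to each vertex $v$. Note that $\Xi_v=-\Xi_v$. An assignment $x$ of signs to the $8N$ edges *satisfies* $v$ if its restriction $x_v$ lies in $\Xi_v$.

**Lemma 2.** (a) *If $x$ is uniformly distributed and $\Xi_v=x_v\Xi$, then any $2^m$ of these cosets are independent and uniform.*

(b) *If all cosets are independent and uniform, then with probability tending to 1 every $x$ violates at least $N/6$ vertices.*

*Proof.* A character of the cosets is given by sets $A_v$ of edges at $v$ whose indicators are orthogonal to the affine functions. A non-empty $A_v$ has at least 4 elements. In (a) the expectation of the character vanishes unless every edge lies in an even number of the $A_v$. In that case, for a non-trivial character, these edges form a subgraph of minimal degree at least 4. It has no cycle of length at most $2m$ and so has at least $3^m$ vertices. This proves (a). In (b) the probability of failure is at most $2^{8N}\,2^N\,(2^{-11})^{5N/6}=2^{-N/6}$, and $N\ge3^m$. ∎

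The next lemma says that a semiconvex function which is nearly two-valued is nearly locally constant, with bounds free of the dimension.

**Lemma 3.** *Let $\nu$ be a probability measure with a log-concave density on a convex set, let $\psi$ be $\Lambda$-semiconvex there, and let $\eta>0$. Put $F=-1$ where $\psi<0$ and $F=1$ elsewhere, and $b=\nu\{\,||\psi|-\eta|>\eta/4\}$. For every $\lambda>0$ there is a smooth $G$ with $|G|\le1$ and*

$$\int\big((G-F)^2+|\nabla G|^2\big)\,d\nu\le20(1+\lambda\Lambda)(b+e^{-\lambda\eta/2}).$$

*Proof.* Let $S$ have law $\nu$, and let $Y-S$ be independent of $S$ with law $N(0,(\lambda\Lambda)^{-1}I)$. The index $y$ denotes conditioning on $Y=y$. The function $\lambda(\psi(s)-u)_++\lambda\Lambda|s-y|^2/2$ is convex in $(s,u)$. By (i), $\Psi(u)=E_ye^{-\lambda(\psi-u)_+}$ is therefore log-concave.

Put $\pi=P_y(\psi<0)$ and $b'=P_y(||\psi|-\eta|>\eta/4)+e^{-\lambda\eta/2}$. Then

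$$\Psi(-3\eta/4)\ge\pi-b',\qquad\Psi(\eta/4)\le\pi+b',\qquad\Psi(5\eta/4)\ge1-b'.$$

For $b'\le1$ log-concavity gives $(\pi+b')^2\ge\pi-2b'$. Hence in all cases $\operatorname{Var}_yF=4\pi(1-\pi)\le20b'$.

The function $G_0(y)=E_yF$ has gradient $\lambda\Lambda\operatorname{Cov}_y(F,S)$. By (ii), $|\nabla G_0|^2\le\lambda\Lambda\operatorname{Var}_yF$. Take $G(s)=E(G_0(Y)\mid S=s)$ and apply Jensen's inequality. ∎

**Lemma 4.** *Let $l\le\sqrt q$ with $q$ large, and let $A\subset\mathbb R^l$ be a Borel set in the centred ball of radius $q^{1/4}$. If $U,U'$ are independent, uniformly distributed $l\times q$ matrices with orthonormal rows, then*

$$E\,\gamma\{x:Ux\in A,\ U'x\in A\}\le C\gamma(A)^2.$$

*Proof.* Let $X$ have law $\gamma$ and put $T=|X|^2$. Given $X$, the vectors $UX$ and $U'X$ are independent. Their density with respect to $\gamma$ at a point $s$ with $|s|^2=a\le\sqrt q$ is the ratio of the $\chi^2_{q-l}$-density at $T-a$ to the $\chi^2_q$-density at $T$. With $q'=q-l-2$ this ratio is at most

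$$(q/T)^{l/2}e^{a/2}(1-a/T)_+^{q'/2}\le(q/T)^{l/2}(T/q')^{a/2}\le C\big((T/q)^{\sqrt q/2}+(q/T)^{\sqrt q/2}\big).$$

The last expression has a bounded second moment. ∎

**3. Distance from the convex functions.** Let $\mathcal G_q$ be the class of infinitely differentiable $g$ on $\mathbb R^q$ with $|g|\le1$ and $|\nabla g|\le1$.

**Theorem 1.** *For every sufficiently large $q$ there is a number $d$ such that at least $2^{q/6}$ observations are needed to separate*

$$\{g\in\mathcal G_q:\Delta_2(g)\le d-q^{-101}\}\quad\text{from}\quad\{g\in\mathcal G_q:\Delta_2(g)\ge d\}.$$

*Proof.* Put $m=q-3$ and write points as $(s,t,z)\in\mathbb R^m\times\mathbb R\times\mathbb R^2$.

*Step 1. An orthogonal matrix.* For $a\in\{\pm1\}^m$ let $a^i$ arise by changing the $i$-th sign. Let $d_i(a)\in\mathbb R^2$ be the unit vector with angle $i\pi/4$ if $a_1\cdots a_m=1$, and with angle $i\pi/4+\pi/2$ otherwise. Then $d_j(a),d_j(a^i)$ always form an orthonormal basis. Starting from $x^0=u\in\mathbb R^{2^m}$, define $y_i(a)=y_i(a^i)\in\mathbb R^2$ and $x^i$ for $i=1,\dots,m$ by

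$$\langle y_i(a),d_{i-1}(a)\rangle=x^{i-1}(a),\qquad x^i(a)=\langle y_i(a),d_i(a)\rangle.\tag{3.1}$$

Each step mixes the pairs $a,a^i$ by orthogonal matrices with entries $\pm2^{-1/2}$. Thus $x^m=Hu$, where $H$ is orthogonal with entries $\pm2^{-m/2}$.

Let $u$ be standard normal, and let $v=Hu$ (case $+$) or $v=-Hu$ (case $-$). With probability tending to 1,

$$\max_{i,a}|x^i(a)|\le m,\qquad\big|2^{-m}|u|^2-1\big|\le2^{-m/4}.\tag{3.2}$$

We assume (3.2) in steps 2 to 4.

*Step 2. The curve.* Let $\pi_a$ be $\gamma$ conditioned on $1/m\le a_js_j\le\sqrt{2\log m}$ for all $j$. Let $s^{(i)}$ be $s$ with its $i$-th coordinate replaced by 0. For $s$ in the support of $\pi_a$ and $1\le i\le m$ consider the eight points $P_1,\dots,P_8$ given by

$$\Big(s,\tfrac{i-1}m,\pm d_{i-1}(a)\Big),\quad\Big(s,\tfrac im,\pm d_i(a)\Big),\quad\Big(s^{(i)},\tfrac{i-1/2}m,\pm e_1\Big),\quad\Big(s^{(i)},\tfrac{i-1/2}m,\pm e_2\Big),\tag{3.3}$$

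and let $O$ be their mean. Define the signed measures

$$\nu_0=2^{-m}\sum_{a,i}\int\sum_{j=1}^8(\delta_{P_j}-\delta_O)\,\pi_a(ds),$$

$$D_i(x)=2^{-m}\sum_ax(a)\int\big(\delta_{(s,i/m,d_i(a))}-\delta_{(s,i/m,-d_i(a))}\big)\,\pi_a(ds),$$

$$\nu=\nu_0+\frac{D_0(u)-D_m(v)}{2m}.$$

Let $k_h$ be the product kernel with bandwidth $h=m^{-8}$ formed from a smooth symmetric probability density on $[-1,1]$. Put

$$g=-m^{-43}\,(\nu*k_h)/\varphi.$$

The measure $|\nu|$ is dominated by a sum of $m$ measures. After the four coordinates $s_i,t,z$ are dropped, the $i$-th of them has a marginal at most $C\gamma$. On the support of $g$ the normal density of these four coordinates is at least $c/m$. Hence $|\nu*k_h|/\varphi\le Cm^2h^{-4}$, and each partial derivative of $(\nu*k_h)/\varphi$ is at most $Cm^2h^{-5}$ in modulus. So $g\in\mathcal G_q$.

We can write $g=g_0+\sum u(a)g'_a+\sum v(a)g''_a$ with non-random functions. Here $g_0$ is even in $z$, while the others are odd in $z$ and have disjoint supports. By symmetry the norms of $g'_a$ and $g''_a$ do not depend on $a$. Since $|v|=|u|$, it follows from (3.2) that $\|g\|_2=d_0+O(2^{-m/8})$, with the same non-random $d_0$ in both cases.

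*Step 3. Case $+$.* Put $r_i(a)=x^{i-1}(a)d_{i-1}(a)-x^i(a)d_i(a)$. By (3.1), $r_i(a^i)=-r_i(a)$. In the definition of $\nu_0$ replace the weights 1 of the points (3.3) by

$$1\pm\frac{x^{i-1}(a)}{2m},\qquad1\mp\frac{x^i(a)}{2m},\qquad1\mp\frac{\langle r_i(a),e_1\rangle}{2m},\qquad1\mp\frac{\langle r_i(a),e_2\rangle}{2m}.$$

These weights are non-negative, their sum is 8, and the barycentre is still $O$. The changes at the last four points cancel between $a$ and $a^i$. The remaining changes telescope in $i$. The resulting measure is therefore $\nu$.

By Jensen's inequality $\int w\,d\nu\ge0$ for every convex $w$. Since $w*k_h$ is convex too, $\int gw\,d\gamma\le0$. Thus the best convex approximation of $g$ is 0, and $\Delta_2(g)=\|g\|_2$.

*Step 4. Case $-$.* Consider the convex function

$$w(s,t,z)=\max_{a,i}\Big\{4m^2\Big(\langle a,s\rangle+imt-\tfrac{i(i-1)}2\Big)-\langle y_i(a),z\rangle\Big\}.$$

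We claim that the term $(a,i)$ attains the maximum at the points (3.3) and at $O$. It maximizes the inner bracket there. A term with a smaller bracket loses at least $4m$, whereas $|\langle y,z\rangle|\le2m$ for all terms. The bracket can tie only with $(a,i-1)$ at the first pair of points, with $(a,i+1)$ at the second pair, and with $(a^i,i)$ at the last four. By (3.1) the whole terms are then equal. This proves the claim.

Consequently $\int w\,d\nu_0=0$ and $\int w\,d\nu=-2\cdot2^{-m}|u|^2/m$. The function $w$ has Lipschitz constant at most $Cm^4$, and $w(0)=0$. So $\|w\|_2\le Cm^5$, and the smoothing changes $\int w\,d\nu$ by at most $Cm^5h\sqrt q=o(1/m)$. Hence $\int gw\,d\gamma\ge m^{-50}\|w\|_2$. Approximating $g$ by a positive multiple of $w$, we get

$$\Delta_2(g)^2\le\|g\|_2^2-m^{-100},\qquad\text{so}\qquad\Delta_2(g)\le\|g\|_2-m^{-100}/2.$$

With $d=d_0-q^{-101}$ the two cases lie in the two classes of the theorem.

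*Step 5.* An observation of $g$ depends on at most one coordinate of $(u,v)$, and the point of observation determines which. In both cases lemma 1 applies to $(u,v)$. So $2^{m/5}\ge2^{q/6}$ observations do not separate them. ∎

**4. A variational problem on a graph.** To obtain a gap which does not shrink with the dimension, we draw the graph of lemma 2 in a space of dimension $O(m)$. Signs are carried along the edges, and the equations are checked near the vertices. The vertices receive weight of order $1/m$. We then take $m$ independent copies and multiply their signs.

**4.1. The drawing.** Colour the vertices with 257 colours so that vertices at distance 1 or 2 have different colours. Give the colours mutually orthogonal subspaces of $\mathbb R^k$. With $k=O(m)$ we can choose points $c_v$ of length $R$, each in the subspace of its colour, with $|\langle c_v,c_{v'}\rangle|\le R^2/4$ for $v\ne v'$; random sign vectors will do. Here $R=R_0\sqrt m$ with a large constant $R_0$. Put $\rho=R/20$.

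The edges are drawn as segments. They have length $L=\sqrt2R$.

A point of an edge has distance at least $R/\sqrt2$ from the straight line through any edge disjoint from it. Indeed, let a point of that line have affine coefficients $\theta,1-\theta$, and put $S=|\theta|+|1-\theta|\ge1$. The squared distance is at least $R^2(1+S^2-S)/2$. The same bound holds for $c_v$ and the line through an edge not containing $v$.

The unit vectors $u_1,\dots,u_{16}$ along the edges at $v$ have mutual inner products $1/2$. We identify their span, for every $v$, with one Euclidean space $Z$. Write $s=c_v+z+y$ with $z\in Z$, $y\perp Z$, and let $t_j=\langle z,u_j\rangle$. Define the convex sets

$$\Gamma_j=\{z:t_j\ge1,\ |t_l|\le3t_j/4\text{ for all }l\ne j\},\qquad Q_v=\{s:|z|<50,\ |y|\le\rho/2\}.$$

Let $B_e$ consist of the points within distance $\rho$ of the line through $e$ for which, at both ends of $e$, the component $z$ lies in the $\Gamma_j$ belonging to $e$. The $B_e$ are convex and disjoint, and so are the $Q_v$. The set $Q_v$ meets only the $B_e$ with $v\in e$, and it meets them in $\{s\in Q_v:z\in\Gamma_j\}$.

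**4.2. The weights.** Let $t$ be the coordinate along the line through $e$, measured from one end, and let $\delta_e(s)$ be the distance from this line. Put

$$w(t)=\log(1+\sqrt m\,e^{-t})+\log(1+\sqrt m\,e^{t-L}),\qquad V_e=\delta_e^2/4+w(t).$$

Then $|w'|\le1$ and $0\le w''\le1/2$. Both $\int_{\mathbb R}e^{-w}$ and $\int_0^Le^w$ are of exact order $\sqrt m$.

Let $p_e$ be the probability density proportional to $e^{-V_e}$. Let $p$ and $p_B$ be the averages over all edges of $p_e$ and of $p_e1_{B_e}$. Let $\varphi_2$ be the $N(0,2I)$-density. Then

$$c\,\varphi_2(y)/m\le p_e\le C\varphi_2(y)/m\quad\text{on }Q_v,\ v\in e,\tag{4.1}$$

$$\int p_B\ge1-C/m,\qquad\int_{\bigcup Q_v}p\le C/m.\tag{4.2}$$

The bounds (4.1) are immediate. For (4.2) note that under $p_e$ the event $\delta_e>\rho$ has exponentially small probability, and that $t$ has density at most $Ce^t/m$. Given $t$, the differences $t_l-t/2$ are centred normal with variance at most 2. So the conditions on the $t_l$ fail with probability at most $Ce^{-ct^2}$ for $t\ge1$.

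The function $V=-\log\sum_ee^{-V_e}$ satisfies

$$D^2V\le I/2\quad\text{everywhere},\tag{4.3.1}$$

$$D^2V\ge-CI,\qquad|V|+|\nabla V|^2+|s|^2\le Cm\quad\text{on all }B_e\text{ and }Q_v.\tag{4.3.2}$$

To see this, give the edges probabilities proportional to $e^{-V_e}$. Then $D^2V$ is the mean of the $D^2V_e$ minus the covariance matrix of the $\nabla V_e$, which gives (4.3.1). For any $e$ the norm of this covariance matrix is at most

$$\sum_{e'}e^{V_e-V_{e'}}|\nabla V_e-\nabla V_{e'}|^2.$$

Let $e,e'$ have a common vertex, and let $t,t'$ be the coordinates measured from it. Then $V_e-V_{e'}=(t'^2-t^2)/4+w(t)-w(t')$, and the gradients differ by at most $|t|+|t'|+2$. On $B_e$ the exponent is at most $2t-t^2/10$. On $Q_v$, for two edges at $v$, both $t$ and $t'$ are bounded. So these terms are bounded. For all remaining $e'$ we have $V_{e'}\ge R^2/10$, while $V_e\le\rho^2/4+C\log m$. Their sum is less than 1 if $R_0$ is large. The other bounds in (4.3.2) are clear.

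**4.3. Functions belonging to an assignment.** Choose smooth functions $\tau_1,\dots,\tau_{16}$ on $Z$, with bounded first and second derivatives, such that

- $\sum|\tau_j|\le1$, and $\tau_j=1$ on $\Gamma_j$;
- $\tau_j(ru_j)>0$ and $\tau_j(ru_l)=0$ for $r>0$ and $l\ne j$;
- $\tau_j(\sum z_lu_l)=z_j$ near 0.

One may take $\tau_j=\zeta z_j+(1-\zeta)\phi_j$. Here $\zeta$ is a cut-off function equal to 1 near 0 and supported in $\sum|z_l|<1$. The $\phi_j$ have values in $[0,1]$, are homogeneous of degree 0, have disjoint supports on the unit sphere, and equal 1 on $\Gamma_j$. For $\xi\in\{\pm1\}^{16}$ put $\tau_\xi=\sum\xi_j\tau_j$.

Let $h_e$ be the product of three factors: the two functions $\tau_j$ belonging to the ends of $e$, and a smooth function of the distance from the segment $e$ which falls from 1 at distance $\rho$ to 0 at distance $2\rho$. For an assignment $x$ put $\chi_x=\sum x_eh_e$.

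The edges within $2\rho$ of a given point meet pairwise. As there are no triangles, they have a common vertex. Hence $\sum|h_e|\le1$ and $\nabla\chi_x$ is $C$-Lipschitz. Moreover

$$\chi_x=x_e\ \text{ on }B_e,\qquad\chi_x=\tau_{x_v}(z)\ \text{ on }Q_v.$$

Write $\mathbf s=(s_1,\dots,s_m)\in\mathbb R^{km}$. The Hessian of $\prod\chi_x(s_i)$ has bounded operator norm. This is clear for the diagonal blocks. Since $1\pm\chi_x\ge0$, we have $|\nabla\chi_x|^2\le C(1-|\chi_x|)$. With $S=\sum(1-|\chi_x(s_i)|)$, the off-diagonal part therefore has norm at most $CSe^{2-S}\le C$. We fix a constant $\eta\in(0,1]$ such that

$$\psi_x(\mathbf s)=\eta\prod_{i=1}^m\chi_x(s_i)$$

is $\tfrac12$-semiconvex for every $x$.

**4.4. The check at a vertex.** In sections 4.4 and 4.5 a constant $\Lambda$ is given, and other constants may depend on it.

**Lemma 5.** *There are $\alpha_0>0$ and a bounded function $J$ on $Z$ with the following properties. The function $J$ is orthogonal to the linear functions, and it is supported in a ball about 0 on which the $\tau_j$ are linear. Let $\Xi'$ be a coset, let $\psi$ be $\Lambda$-semiconvex on $\{|z|<50\}$, and put*

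$$d(z)=\min\big(1,\ \min_{\xi'\in\Xi'}|\psi(z)-\eta\tau_{\xi'}(z)|\big).$$

*If $\int d\le\alpha_0$, then there is $\xi\in\{\pm1\}^{16}$ with $\xi_j\psi>0$ on $\Gamma_j\cap\{|z|\le25\}$ for all $j$, and*

$$\int J\psi\,(1-d)\,dz\ge1_{\{\xi\notin\Xi'\}}-1/20.\tag{4.4}$$

Here and below $\psi(1-d)=0$ where $d=1$. In particular $|\psi(1-d)|\le2$.

*Proof.* First let $d=0$ almost everywhere. Then $\psi$ is finite and continuous, and $d=0$ everywhere. On the ray through $u_j$ we have $\psi=\pm\eta\tau_j\ne0$, so the sign $\xi_j$ is constant there. By connectedness $\psi=\eta\xi_j$ on the part of $\Gamma_j$ in the ball.

Put $a_j=2^{j-1}/(2^{16}-1)$. For small $\delta$ and some $\xi'\in\Xi'$, semiconvexity gives

$$\sum a_j\psi(\delta u_j)-\psi\Big(\delta\sum a_ju_j\Big)=\eta\delta\langle a,\xi-\xi'\rangle\ge-\Lambda\delta^2/2.$$

The number $\langle a,\xi-\xi'\rangle$ vanishes if $\xi=\xi'$, and otherwise its modulus exceeds $2^{-15}$. Fix $\delta<2^{-15}\eta/\Lambda$. Then the left side, multiplied by $2^{15}/(\eta\delta)$, is at least $1_{\{\xi\notin\Xi'\}}$.

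Our functions $\psi$ are uniformly Lipschitz near 0, being bounded and semiconvex. So we may replace the 17 point values by means over sufficiently small balls, with a total error of at most $1/40$. This defines $J$.

Now suppose that the lemma fails for a sequence with $\int d\to0$. We may assume that the coset is fixed. Convex functions which are uniformly bounded outside sets of measure tending to 0 are eventually uniformly bounded on compact subsets of the ball. A subsequence of the $\psi$ therefore converges locally uniformly to a function with $d=0$. The first part gives a contradiction. ∎

**4.5. The functional.** A *cell* is a product of $m$ sets, each of them a $B_e$ or a $Q_v$. Let $\mathcal S$ be the union of the cells, and let $P=p^{\otimes m}$ and $P_B=p_B^{\otimes m}$. By (4.2), $P(\mathcal S)\ge c$.

For a given system call $\pm1$ admissible on $B_e$, and call the numbers $\tau_\xi(z)$ with $\xi\in\Xi_v$ admissible on $Q_v$. The two definitions agree on the intersections. For $\mathbf s\in\mathcal S$ let $\mathcal A(\mathbf s)$ be the set of all products of $\eta$ with admissible numbers at $s_1,\dots,s_m$. Put

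$$d(\mathbf s,\ell)=\min(1,\operatorname{dist}(\ell,\mathcal A(\mathbf s))).$$

Let $\tilde J=J(z)\varphi_2(y)/(Nm)$ on the $Q_v$ and $\tilde J=0$ elsewhere. Define $\sigma$ by

$$\sigma(\mathbf s)P(\mathbf s)=\sum_i\tilde J(s_i)\prod_{l\ne i}p_B(s_l).$$

Since $\tilde J$ vanishes on the $B_e$, at most one term is non-zero. So $|\sigma|\le C$ by (4.1). For a small constant $\vartheta>0$ put

$$\omega(\mathbf s,\ell)=(1-d(\mathbf s,\ell))(1-\vartheta\sigma(\mathbf s)\ell),\qquad I(\psi)=\frac1{P(\mathcal S)}\int_{\mathcal S}\omega(\mathbf s,\psi(\mathbf s))\,P(\mathbf s)\,d\mathbf s.$$

Then $\omega$ is non-negative, is 2-Lipschitz in $\ell$, and vanishes for $|\ell|\ge2$. For a given $\mathbf s$ it depends on at most $m$ cosets.

**Lemma 6.** *There are constants $\vartheta,\kappa\in(0,1)$ such that the following holds for large $m$.*

(a) *If $x$ satisfies all vertices, then $I(\psi_x)=1$.*

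(b) *If every assignment violates at least $N/6$ vertices, then $I(\psi)\le1-\kappa$ for every $\psi$ which is $\Lambda$-semiconvex on each cell.*

*Proof of* (a). Here $d=0$. Also $\int\tilde J\chi_x=0$, because $\chi_x$ is linear in $z$ on the support of $J$.

*Proof of* (b). Write $d=d(\mathbf s,\psi(\mathbf s))$, and put

$$\alpha=\int_{\mathcal S}d\cdot P,\qquad\beta=\int_{\mathcal S}\sigma\psi(1-d)P.$$

Then $P(\mathcal S)(1-I(\psi))=\alpha+\vartheta\beta$ and $|\beta|\le C$. It suffices to find a constant $\alpha_1>0$ such that $\alpha\le\alpha_1$ implies $\beta\ge c$, for then $\vartheta$ can be taken small compared with $\alpha_1$. So let $\alpha\le\alpha_1$. Below, $o(1)$ denotes quantities which tend to 0 with $\alpha_1$, uniformly in $m$.

*Random sections.* Make the following independent choices: an index $i$ uniformly; the points $s_l$, $l\ne i$, with density proportional to $p_B$; and for each vertex a vector $y_v$ with density proportional to $\varphi_2$ on $|y|\le\rho/2$. Substituting $s_i=c_v+z+y_v$ turns $\psi$ into a function $\psi_v(z)$. By (4.2),

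$$\beta=\beta_0\,E\,\frac1N\sum_v\int J\psi_v(1-d)\,dz\qquad\text{with a factor }\beta_0\ge c.\tag{4.5}$$

Let $M(\mathbf s)$ be the number of indices $l$ with $s_l\in\bigcup Q_v$. By (4.2), $\int M^2P\le C$. So for any function $0\le f\le4$ on $\mathcal S$, (4.1) gives

$$E\,\frac1N\sum_v\int_{|z|<50}f\,dz\le C\int_{\mathcal S}fMP\le C\Big(\int_{\mathcal S}fP\Big)^{1/2}.\tag{4.6}$$

If $z$ is restricted to $\bigcup\Gamma_j$, then $P$ may be replaced by $P_B$.

Apply (4.6) to $f=d$. It shows that lemma 5 applies to $\psi_v$ and $\Xi_v$ at all but an expected fraction $o(1)$ of the vertices. Call these vertices good, and let $\xi^v$ be their sign vectors.

*The signs at the two ends of an edge agree.* On a product of sets $B_e$ the density $P_B$ is log-concave and $\mathcal A=\{\pm\eta\}$. Apply lemma 3 on each such product with $\lambda=\alpha_1^{-1/2}$, and sum. With $F$ the sign of $\psi$, we obtain a function $G$ such that

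$$\int\big((G-F)^2+|\nabla G|^2\big)P_B\le20(1+\lambda\Lambda)(4\alpha/\eta+e^{-\lambda\eta/2})=o(1).\tag{4.7}$$

Given $i$ and the $s_l$, regard $G$ as a function of $s_i$, and put $D_e=m\int_{B_e}|\nabla G|^2p_e$. Since $i$ is uniform among $m$ indices, (4.7) shows that the average of $ED_e$ over the edges is $o(1)$.

For an end $v$ of $e$ let $\mu_{v,e}$ be the law of $c_v+z+y_v$, where $z$ is uniform on $\Gamma_j\cap\{|z|\le25\}$. Let $G_{v,e}$ be the mean of $G$ under this law. By (4.1), $\mu_{v,e}$ has density at most $Cmp_e1_{B_e}$. It satisfies the Poincaré inequality with a constant $C$, being the product of the uniform law on a fixed convex body and a law covered by (ii). Therefore

$$\int(G-G_{v,e})^2\,d\mu_{v,e}\le CD_e.\tag{4.8}$$

Let $\mathcal Y$ be the set of vectors $y'\perp e$ with $|y'|\le\rho/2$ whose inner products with the unit directions of the 30 adjacent edges are at most 1 in modulus. Its $\varphi_2$-measure is at least $c$. The cylinder $[5,L-5]\times\mathcal Y$ lies in $B_e$. Give its end pieces $[5,6]\times\mathcal Y$ and $[L-6,L-5]\times\mathcal Y$ the probability laws proportional to $\varphi_2(y')\,dt\,dy'$. On them $|z|\le25$ at the respective ends $v,v'$, so these laws are at most $C\mu_{v,e}$ and $C\mu_{v',e}$.

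By the Cauchy–Schwarz inequality along the lines parallel to $e$, the squared difference of the means of $G$ on the two end pieces is at most

$$C\int_0^Le^w\,dt\cdot\int_{\mathbb R}e^{-w}\,dt\cdot\int_{B_e}|\nabla G|^2p_e\le CD_e.$$

Together with (4.8) this gives

$$(G_{v,e}-G_{v',e})^2\le CD_e.\tag{4.9}$$

At a good vertex $F=\xi^v_j$ for all $z\in\Gamma_j$ with $|z|\le25$. Use (4.6) for $f=(G-F)^2$, and then (4.7) and (4.8). It follows that $E\,1_{\{v\text{ good}\}}(\xi_j^v-G_{v,e})^2$ is $o(1)$ on average over the pairs $(v,e)$. By (4.9), at all but an expected fraction $o(1)$ of the edges both ends are good and give the same sign.

*Conclusion.* Assign to each edge the sign given by one of its good ends, or $+1$ if there is none. This assignment agrees with $\xi^v$ at all but an expected fraction $o(1)$ of the vertices. By hypothesis it violates at least $N/6$ vertices. So the expected fraction of good vertices with $\xi^v\notin\Xi_v$ is at least $1/6-o(1)$. By (4.4) the expectation in (4.5) is at least $1/6-1/20-o(1)$. This exceeds $1/10$ for small $\alpha_1$. ∎

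**5. Distance from the convex sets.**

**Theorem 2.** *There are absolute constants $c>0$ and $0<\varepsilon_1<\varepsilon_2<1/2$ with the following property. For every sufficiently large $q$, at least $2^{cq^{1/4}}$ observations are needed to separate the indicators of Borel sets $S\subset\mathbb R^q$ with $\Delta_1(1_S)\le\varepsilon_1$ from those with $\Delta_1(1_S)\ge\varepsilon_2$.*

*Proof.* It is enough to give the construction in $\mathbb R^{q+1}$. We call a system *solvable* in case (a) of lemma 6 and *far* in case (b).

*Step 1. A weight function on $\mathbb R^{km+2}$.* Put

$$f(\mathbf s)=\sum_i\big(|s_i|^2/2-V(s_i)\big),\qquad T=T_0m,\qquad r_0=(T^2-2f)^{1/2}\ \text{ on }\mathcal S.$$

By (4.3.1), $D^2f\ge I/2$ everywhere. By (4.3.2), $D^2f\le CI$ and $|f|+|\nabla f|^2\le Cm^2$ on $\mathcal S$. We have

$$D^2r_0=-D^2f/r_0-\nabla f\,\nabla f^{\mathsf T}/r_0^3.$$

So for all large $T_0$ the function $Tr_0$ is $\Lambda$-semiconvex on each cell, with an absolute $\Lambda$, and $|r_0/T-1|\le C/T_0^2$. Take $\vartheta,\kappa$ from lemma 6 for this $\Lambda$. Then fix $T_0$ large, in particular so that $T^2\ge km+2$.

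Write points as $(\mathbf s,h)$ with $h\in\mathbb R^2$. Let $\theta$ be the angle of $h$, and let $\ell=T(r_0(\mathbf s)-|h|)$. For $\mathbf s\in\mathcal S$,

$$d\gamma=\mu\,P(\mathbf s)\,b(\mathbf s,\ell)\,d\mathbf s\,d\ell\,\frac{d\theta}{2\pi},$$

where

$$\mu=(2\pi)^{-km/2}e^{-T^2/2}\Big(\int e^{-V}\Big)^m,\qquad b=\frac{|h|}T\,e^{(r_0^2-|h|^2)/2}.$$

Here $e^{-3}\le b\le e^3$ for $|\ell|\le2$. Since $(2\pi)^{k/2}\le\int e^{-V}\le e^{Cm}$, we have $\mu\ge e^{-T^2/2}$ and $\mu\to0$. Define

$$W_0=-\frac{c_0\,\partial_\ell\omega(\mathbf s,\ell)}{P(\mathcal S)\,b(\mathbf s,\ell)}$$

for $\mathbf s\in\mathcal S$ and $|\ell|\le2$, and $W_0=0$ elsewhere. The constant $c_0>0$ is chosen so that $|W_0|\le1$. Clearly $\int W_0\,d\gamma=0$.

Let $K$ be convex; as $W_0$ has bounded support, we may assume $K$ compact. For fixed $\theta$ let $r(\mathbf s)$ be the largest $|h|$ with $(\mathbf s,h)\in K$ and angle $\theta$, and let $r=-\infty$ if there is none. Then $r$ is concave, so $\psi=T(r_0-r)$ is $\Lambda$-semiconvex on each cell. For fixed $\mathbf s$ and $\theta$ the section of $K$ is empty or an $\ell$-interval $[\psi,\psi']$. The integral of $-\partial_\ell\omega$ over it is $\omega(\mathbf s,\psi)-\omega(\mathbf s,\psi')\le\omega(\mathbf s,\psi)$. Hence lemma 6 gives

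$$\int_KW_0\,d\gamma\le c_0\mu(1-\kappa)\qquad\text{for every convex }K,\text{ if the system is far.}\tag{5.1}$$

If $x$ solves the system, then $K_0=\{|h|^2/2+f+\psi_x\le T^2/2\}$ is convex. Over $\mathcal S$ its boundary lies at $\ell=\psi_x+O(T_0^{-2})$. As $\omega$ is 2-Lipschitz and $T_0$ is large,

$$\int_{K_0}W_0\,d\gamma\ge c_0\mu(1-\kappa/2).\tag{5.2}$$

The set $A=\{|h|^2/2+f\ge T^2/2-3\}$ does not depend on the system. It contains the support of $W_0$ and the complement of $K_0$. Since $|h|^2/2$ is standard exponential, $\gamma(A)\le e^3\mu$. The part of $A$ outside the centred ball of radius $3T$ has measure at most $2^{(km+2)/2}e^{-9T^2/4}=o(\mu)$.

*Step 2. Rotated copies.* Let $m$ be the largest integer with $3T_0m\le q^{1/4}$. For a small constant $a>0$ take $\lfloor a/\mu\rfloor$ independent random $(km+2)\times q$ matrices $U_j$ as in lemma 4.

For $\mathbf x\in\mathbb R^q$ let $M(\mathbf x)$ be the number of $j$ with $U_j\mathbf x\in A$. Write $M=M_1+M_2$ according as $|U_j\mathbf x|\le3T$ or not. Then $M1_{\{M\ge2\}}\le M_1(M_1-1)+2M_2$. By lemma 4 we can fix the matrices, independently of the system, so that

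$$\int M1_{\{M\ge2\}}\,d\gamma\le Ca^2.$$

Put $W=\sum_jW_0\circ U_j$ where $M\le1$, and $W=0$ elsewhere. Then $|W|\le1$, and $W$ differs from the full sum by at most $Ca^2$ in $L^1(\gamma)$. In particular $|\int W\,d\gamma|\le Ca^2$.

For a far system apply (5.1) to the sections of $K$ parallel to the row space of each $U_j$. This gives

$$\int_KW\,d\gamma\le c_0a(1-\kappa)+Ca^2\qquad\text{for every convex }K\subset\mathbb R^q.\tag{5.3}$$

For a solvable system take $K=\bigcap_jU_j^{-1}K_0$. If $M(\mathbf x)=1$ and $U_j\mathbf x\in A$, then $\mathbf x\in K$ exactly when $U_j\mathbf x\in K_0$. By (5.2), for large $q$,

$$\int_KW\,d\gamma\ge c_0a(1-\kappa/2)-Ca^2.\tag{5.4}$$

*Step 3. The set.* Let

$$S=\big\{(\mathbf x,t)\in\mathbb R^{q+1}:\operatorname{frac}(t/a^2)<(1+W(\mathbf x))/2\big\}.$$

A convex $K\subset\mathbb R^{q+1}$ meets each line parallel to the last axis in an interval. On any such interval the normal measure of $S$ equals $(1+W)/2$ times the measure of the interval, up to $Ca^2$. So, uniformly in $K$,

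$$\gamma(S\,\triangle\,K)=\gamma(S)+\int_K(1-2\cdot1_S)\,d\gamma=\frac12-\int_KW\,d\gamma+O(a^2).$$

Apply (5.3) to the sections of $K$ with fixed $t$, and (5.4) to the cylinder over the set found there. Fix $a$ small enough. By (1.1), solvable systems give $\Delta_1(1_S)\le\varepsilon_1$ and far systems give $\Delta_1(1_S)\ge\varepsilon_2$, where

$$\varepsilon_1=\tfrac12-c_0a\big(1-\tfrac23\kappa\big),\qquad\varepsilon_2=\tfrac12-c_0a\big(1-\tfrac56\kappa\big).$$

*Step 4.* Draw the system as in (a) or as in (b) of lemma 2. The first is always solvable, and the second is far with probability tending to 1. An observation of $1_S$ depends on at most $m$ cosets, and the point of observation determines which. With at most $2^m/m$ observations, any given sequence of answers is decided by at most $2^m$ cosets. By lemma 2 it has the same probability in both cases. Since $m$ is of order $q^{1/4}$, the theorem follows. ∎

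**6. Consequences for the estimation of curve characteristics.** We say that an estimator has *accuracy* $\varepsilon$ on a class if, for every curve of the class, its error is at most $\varepsilon$ with probability at least $2/3$. An estimator with accuracy one third of the gap separates the classes of theorem 1, and likewise those of theorem 2.

**6.1. Convexity of regression.**

**Theorem 3.** *For all sufficiently large $q$ and all sufficiently small $\varepsilon$, an estimator of $\Delta_2$ with accuracy $\varepsilon$ on $\mathcal G_q$ needs at least $\exp(c\min(q,\varepsilon^{-1/101}))$ observations.*

*Proof.* Apply theorem 1 in the dimension $\min(q,\lfloor(3\varepsilon)^{-1/101}\rfloor)$. Additional coordinates on which $g$ does not depend leave $\Delta_2(g)$ unchanged, because averaging over them preserves convexity and does not increase the error. ∎

Thus no design attains a sample size polynomial in $q$ and $1/\varepsilon$. For $\varepsilon=q^{-101}/3$ the bound is sharp up to a factor $\log q$ in the exponent. Indeed, observations on a grid of mesh $\varepsilon/q$ in $[-q,q]^q$ determine $g$ to within $\varepsilon$ in $L^2(\gamma)$, and there are $\exp(O(q\log q))$ of them.

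**6.2. Unimodality.** By theorem 2, the $L^1$-distance of a curve with values in $\{0,1\}$ from the unimodal curves cannot be estimated with accuracy $(\varepsilon_2-\varepsilon_1)/3$ from fewer than $2^{cq^{1/4}}$ observations. In the language of property testing, adaptive tolerant testing of convex sets needs $2^{\Omega(q^{1/4})}$ queries for a constant gap.

**6.3. Limits of the results.** The theorems concern the size of the deviation from a shape. They give no lower bound for testing exact convexity. The exponent 101 has not been optimized, and our $\varepsilon_1,\varepsilon_2$ are close to $1/2$. For sets, the logarithm of the necessary sample size lies between $cq^{1/4}$ and $\sqrt q\,(\log q)^{O(1)}$. We have not determined its exact order.
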